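# ASYMPTOTIC NORMALITY OF NONSMOOTH STRONGLY CONVEX STOCHASTIC PROGRAMS FOR ALMOST EVERY COST VECTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a central limit theorem, in the norm topology, for the solutions of convex stochastic programs built from independent observations. The decision space is a separable reflexive Banach space whose dual has type 2, for example a Hilbert space. The integrand is strongly convex in all but finitely many variables, and the optimality condition is satisfied by a square integrable selection of subgradients. No differentiability, compactness or entropy condition is imposed. The conclusion holds for almost every linear cost term, in the sense of Gaussian measures. An example shows that normality can fail in Hilbert space even when the expected objective has a positive definite quadratic expansion. Under related moment conditions we obtain a limit theorem for optimal values on bounded sets, a central limit theorem in a metric for Mosco-epi-convergence on Hilbert space, and normality for almost every cost in solvable two-stage programs with fixed, relatively complete recourse.

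**Keywords:** central limit theorem, epi-convergence, empirical measures, Gaussian null sets, random sets, bootstrap

## 1. Introduction

Consider a convex stochastic program on a Banach space $X$, with a linear term $z\in X^*$ displayed separately:

$$\text{minimize } Ef(x)-\langle z,x\rangle \text{ over } x\in X,\qquad Ef(x):=\int f(x,\xi)\,P(d\xi). \tag{1.1}$$

Independent observations $\xi_1,\dots,\xi_\nu$ from $P$ give the sample problem

$$\text{minimize } E^\nu f(x)-\langle z,x\rangle \text{ over } x\in X,\qquad E^\nu f(x):=\frac1\nu\sum_{i=1}^\nu f(x,\xi_i). \tag{1.2}$$

King and Wets [1] proved that on a separable reflexive space $E^\nu f$ Mosco-epi-converges to $Ef$ almost surely. Their main hypotheses are convexity and one integrable selection of subgradients; smoothness and compactness play no part. Our purpose is to find the distribution of the error, again without smoothness or compactness.

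Suppose that $X^*$ has type 2 and that $f(\cdot,\xi)$ is strongly convex in all but finitely many variables. Both conditions are void in finite dimensions. We prove the following for almost every $z$: if a solution $x$ of (1.1) has a square integrable selection $u(\xi)\in\partial f(x,\xi)$ with mean $z$, then the solutions of (1.2) satisfy

$$\Big\|x^\nu-x+\frac1\nu\sum_{i=1}^\nu A\big(u(\xi_i)-z\big)\Big\|=o_P(\nu^{-1/2}) \tag{1.3}$$

for a bounded linear operator $A$. Thus $x^\nu$ is asymptotically normal. The bootstrap is also consistent. The integrand may take the value $+\infty$, and it may have a kink at the solution with positive probability.

In finite dimensions, limit laws for solutions were obtained by Dupačová and Wets [2] and King and Rockafellar [3] under differentiability assumptions. Constraints can make these laws non-normal, so some values of $z$ must be excluded. Haberman [4] and Niemiro [5] allow nonsmooth convex integrands when $Ef$ has a nonsingular Hessian. Davis, Drusvyatskiy and Jiang [6] obtain normality in the presence of an active manifold. The idea that regularity holds for almost every linear perturbation goes back to Spingarn and Rockafellar [7], and random perturbations of this kind have recently been used to find stationary points of stochastic programs [8]. Given Alexandrov's theorem, the finite-dimensional case of (1.3) is not unexpected. The main content of the result is in infinite dimensions.

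There the available limit theorems, such as those for kernel estimators [9] and for control problems [10], [11], rely on smoothness, compactness or a Donsker property. The same is true of the general theorems for optimal values [12], [13]. For strongly convex problems the order $\nu^{-1/2}$ of the error is known without compactness; see Milz [14]. Uniform approximation cannot turn that bound into a limit law. In Hilbert space $E^\nu f$ need not converge uniformly on balls [15], and subdifferentials need not converge uniformly even in finite dimensions [16].

Our argument starts from the observation behind such error bounds. If $u'(\xi)\in\partial f(x',\xi)$, then $x'$ exactly solves the sample problem whose linear term is the sample mean of $u'$. We apply this to the true solutions for many linear terms at distance $O(\nu^{-1/2})$ from $z$. Their sampling errors agree to first order provided their selections $u'$ are close in mean square. This is a continuity property of subgradients, and it can fail. However, *every* multifunction with separable range has enough continuity at almost every point.

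Section 2 contains the definitions and this continuity result. Section 3 proves the main theorem, gives the counterexample, and treats almost every distribution in place of almost every $z$. Section 4 drops strong convexity and gives limit theorems for optimal values and epigraphs. Section 5 applies the main theorem to recourse problems.

In statistical terms, (1.3) is a Bahadur representation with influence function $-A(u-z)$. The operator $A$ takes the place of the inverse Hessian of classical M-estimation, although $Ef$ need not be differentiable at the solution.

## 2. Regularity of Multipliers

Throughout, $X$ is a separable reflexive Banach space. The probability space $(\Xi,\mathcal A,P)$ is complete, and countably generated up to null sets. Hence $\mathcal L^2:=L^2(P;X^*)$ is separable; its norm is written $\|\cdot\|_2$. The symbols $E$ and $E^\nu$ denote the mean and the sample mean of any function of $\xi$.

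The integrand $f:X\times\Xi\to\mathbb R\cup\{+\infty\}$ is a *random l.sc. convex function*, that is, its epigraph is a measurable multifunction of $\xi$ with closed convex values. For standard facts on measurability and selections we refer to [17]. We always assume condition (3.12) of [1]:

$$\text{for some }\bar x,\ f(\bar x,\cdot)\text{ is integrable and }\partial f(\bar x,\cdot)\text{ has an integrable selection.} \tag{2.1}$$

This gives $f$ an integrable affine minorant. By Fatou's lemma, $Ef$ is then proper, l.sc. and convex.

**Definition 2.1.** A function $u\in\mathcal L^2$ is a *multiplier for $z$ at $x$* if $u(\xi)\in\partial f(x,\xi)$ almost surely and $Eu=z$.

In that case $f(x,\cdot)$ is integrable, since $f(x,\xi)\le f(\bar x,\xi)+\langle u(\xi),x-\bar x\rangle$. Averaging the subgradient inequality gives

$$z\in\partial Ef(x),\qquad E^\nu u\in\partial E^\nu f(x)\ \text{ almost surely.} \tag{2.2}$$

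In particular $x$ solves (1.1).

Multipliers exist when the constraints are not random and the costs are locally Lipschitz. More precisely, suppose that $f(x,\xi)=g(x,\xi)+r(x)$, where $r$ is proper, l.sc. and convex, $g$ is a finite random convex function with $g(0,\cdot)$ integrable, and

$$|g(x,\xi)-g(x',\xi)|\le L(\xi)\,(1+\|x\|+\|x'\|)\,\|x-x'\|,\qquad EL^2<\infty. \tag{2.3}$$

We refer to this whole set of assumptions as (2.3).

**Proposition 2.2.** *Under (2.3), condition (2.1) holds. For every $z$, each solution $x$ of (1.1) has a multiplier $u=z+v-Ev$ with $\|v(\xi)\|\le L(\xi)(1+2\|x\|)$.*

**Proof.** The function $Eg$ is finite and continuous, so $\partial Ef=\partial Eg+\partial r$. Every element of $\partial Eg(x)$ is the mean of a measurable selection $v$ of $\partial g(x,\cdot)$ [18; 2.7.2], and (2.3) gives the bound on $v$. If $z-Ev\in\partial r(x)$, then $u$ is a multiplier. For (2.1), take any point at which $r$ has a subgradient. □

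A Gaussian measure on a separable Banach space, with any mean, is *nondegenerate* if its support is the whole space. A Borel set is *Gauss null* if it is null for all such measures. We use Phelps's form of Rademacher's theorem [19]: *a locally Lipschitz map from a separable Banach space into a reflexive Banach space is Gâteaux differentiable outside a Gauss null set.* At a point $\theta$ of differentiability, such a map $J$ satisfies $J(\theta+t\kappa+o(t))=J(\theta)+t\,DJ(\theta)\kappa+o(t)$.

The next lemma is the continuity result mentioned in the introduction. Its proof uses the known link between distance functions and directional porosity; cf. [20].

**Lemma 2.3.** *Let $\Theta$ be a separable Banach space, $U$ a separable metric space, and $M:\Theta\rightrightarrows U$ an arbitrary multifunction. For all $\theta$ outside a Gauss null set, all $u\in M(\theta)$ and all $\kappa\in\Theta$, there exist $\theta_t$ and $u_t\in M(\theta_t)$, defined for small $t>0$, such that*

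$$\theta_t=\theta+t\kappa+o(t),\qquad u_t\to u\qquad(t\downarrow0).$$

**Proof.** Let $\{O_j\}$ be a countable base of $U$, and put $Z_j=\{\theta\mid M(\theta)\cap O_j\ne\emptyset\}$. For nonempty $Z_j$ the function $d_j=\operatorname{dist}(\cdot,Z_j)$ is Lipschitz. Outside a Gauss null set, all these functions are Gâteaux differentiable. Fix such a point $\theta$, and let $u\in M(\theta)$.

For each $m$ choose $O_{j(m)}\ni u$ of diameter at most $1/m$. The function $d_{j(m)}$ attains its minimum value $0$ at $\theta$, so its derivative there vanishes. Hence there are numbers $t_m\downarrow0$ with $d_{j(m)}(\theta+t\kappa)<t/m$ for $0<t\le t_m$. For $t_{m+1}<t\le t_m$, choose $\theta_t\in Z_{j(m)}$ within $t/m$ of $\theta+t\kappa$, and choose $u_t\in M(\theta_t)\cap O_{j(m)}$. □

We now state the convexity assumption. Let $X=\mathbb R^n\times Y$, with points $x=(s,y)$ and norm $(|s|^2+\|y\|^2)^{1/2}$. Either factor may be trivial. The assumption is that, for some $\alpha\in(0,1]$ and all $x,x',\xi$ and $\lambda\in(0,1)$,

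$$f(\lambda x+(1-\lambda)x',\xi)\le\lambda f(x,\xi)+(1-\lambda)f(x',\xi)-\tfrac\alpha2\lambda(1-\lambda)\|y-y'\|^2. \tag{2.4}$$

When $X=\mathbb R^n$ this is just convexity. The inequality passes to $Ef$ and $E^\nu f$, and is unaffected by linear terms. If $F$ is any of these functions, $w\in\partial F(x)$ and $w'\in\partial F(x')$, then

$$F(x'')\ge F(x)+\langle w,x''-x\rangle+\tfrac\alpha2\|y''-y\|^2\quad\text{for all }x'', \tag{2.5}$$

$$\langle w-w',x-x'\rangle\ge\alpha\|y-y'\|^2. \tag{2.6}$$

A subset of $X^*=\mathbb R^n\times Y^*$ will be called *negligible* if it is null for the product of Lebesgue measure on $\mathbb R^n$ with each nondegenerate Gaussian measure on $Y^*$. "Almost every $z$" means every $z$ outside a negligible set. Gauss null subsets of $X^*$ are negligible.

**Definition 2.4.** A multiplier $u$ for $z$ at $x$ is *regular* if there are a linear subspace $V\supset\mathbb R^n\times\{0\}$ of $X^*$ and a bounded linear operator $A:\overline V\to X$ with two properties. First, $u(\xi)-z\in\overline V$ almost surely. Second, for each $k\in V$ there are multipliers $u_t$ for $z_t$ at $x_t$ such that

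$$z_t=z+tk+o(t),\qquad x_t=x+tAk+o(t),\qquad\|u_t-u\|_2\to0\qquad(t\downarrow0). \tag{2.7}$$

**Proposition 2.5.** *Assume (2.4). For almost every $z$, every multiplier for $z$ is regular with $V=X^*$. If $n=0$, then $A$ is the Gâteaux derivative of the solution of (1.1) with respect to $z$.*

**Proof.** We handle the factor $\mathbb R^n$ by Minty's parametrization, as in Mignot's theorem on the differentiability of monotone maps [21]. Define $\Pi:X\to X^*$ by $\Pi(s,y)=(s,0)$. The function $Ef+\frac12|s|^2-\langle w,\cdot\rangle$ is strongly convex, so it has a unique minimizer $J(w)$, and $J$ is Lipschitz with constant $1/\alpha$. We have $x=J(w)$ if and only if $w-\Pi x\in\partial Ef(x)$. Put

$$\Phi(w)=w-\Pi J(w),$$

and let $M(w)\subset\mathcal L^2$ be the set, possibly empty, of multipliers for $\Phi(w)$ at $J(w)$. Choose a Gauss null set $N_0$ outside which $J$ is Gâteaux differentiable and the conclusion of Lemma 2.3 holds for $M$.

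Write $w=(a,b)\in\mathbb R^n\times Y^*$. Then $\Phi(a,b)=(\Phi_b(a),b)$, where $\Phi_b:\mathbb R^n\to\mathbb R^n$ is Lipschitz. Let $N_1$ be the Borel set of points outside $N_0$ at which $D\Phi_b(a)$ is singular; it is empty if $n=0$. Put

$$N=\Phi(N_0\cup N_1).$$

This set is analytic, hence universally measurable. Fix a nondegenerate Gaussian measure on $Y^*$. For almost every $b$, the $b$-section of $N_0$ is Lebesgue null, and so is its image under $\Phi_b$. The image of the $b$-section of $N_1$ is null by the area formula. By Fubini's theorem, $N$ is negligible.

Now let $z\notin N$, let $u$ be a multiplier for $z$ at $x$, and put $w=z+\Pi x$. Then $J(w)=x$, $\Phi(w)=z$, $u\in M(w)$, and $w\notin N_0\cup N_1$. The operator $B=D\Phi(w)$ is block triangular with diagonal blocks $D\Phi_b(a)$ and the identity, so it is invertible. Set $A=DJ(w)B^{-1}$.

Given $k\in X^*$, Lemma 2.3 provides $w_t=w+tB^{-1}k+o(t)$ and $u_t\in M(w_t)$ with $u_t\to u$. Then $z_t=\Phi(w_t)$ and $x_t=J(w_t)$ satisfy (2.7). If $n=0$, then $\Phi$ is the identity and $A=DJ(z)$. □

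## 3. Asymptotic Normality

From now on $X^*$ has *type 2*. This means that, for some constant $C_0$, independent centered random vectors in $X^*$ satisfy

$$\mathbb E\Big\|\sum v_i\Big\|^2\le C_0^2\sum\mathbb E\|v_i\|^2 .$$

The condition holds when $X$ is a Hilbert space, or a Lebesgue or Sobolev space with exponent in $(1,2]$. Put

$$G^\nu v=\sqrt\nu\,(E^\nu v-Ev).$$

By the theorem of Hoffmann-Jørgensen and Pisier [22], for each $v\in\mathcal L^2$ the vectors $G^\nu v$ converge in distribution to a centered Gaussian vector with the covariance of $v$.

Let $E^\nu_*$ denote the mean over a bootstrap sample, that is, over $\nu$ draws with replacement from $\xi_1,\dots,\xi_\nu$. The type inequality gives

$$\big(\mathbb E\|G^\nu v\|^2\big)^{1/2}\le4C_0\|v\|_2. \tag{3.1}$$

The constant is $2C_0$ for $E^\nu$. Applying that bound a second time, conditionally on the sample, shows that (3.1) also holds with $E^\nu_*$ in place of $E^\nu$.

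Approximating $v$ by a simple function and using (3.1), we obtain the following in both cases. For all $\eta,\beta>0$ there is a compact set $K_0\subset X^*$ with

$$\Pr\{\operatorname{dist}(G^\nu v,K_0)\le\eta\}\ge1-\beta\quad\text{for all }\nu. \tag{3.2}$$

**Lemma 3.1.** *Assume (2.4). Let $u$ be a regular multiplier for $z$ at $x$, and put $\varepsilon_\nu=E^\nu u-z$. For each $\eta>0$, the following holds on an event whose probability tends to one. For every $\lambda\in[0,1]$ the function*

$$F=E^\nu f-\langle z+\lambda\varepsilon_\nu,\cdot\rangle$$

*has a minimizer, and each of its minimizers $x'$ satisfies*

$$\sqrt\nu\,\|x'-x+(1-\lambda)A\varepsilon_\nu\|\le\eta. \tag{3.3}$$

*The same is true with $E^\nu_*$ in place of $E^\nu$. Moreover, $x$ is the only solution of (1.1).*

**Proof.** Write $t=\nu^{-1/2}$, $G=G^\nu u=\varepsilon_\nu/t$, and $x^\circ=x-(1-\lambda)A\varepsilon_\nu$. Note that $G\in\overline V$ almost surely. Fix $\beta>0$ and a small $\delta\in(0,1)$. With $e_i$ the unit vectors of $\mathbb R^n\times\{0\}$, let

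$$\mathcal P=\{0,\pm\delta e_1,\dots,\pm\delta e_n\}\subset V.$$

By (3.2) there is a finite set $K\subset V$, independent of $\nu$, with the following property. With probability at least $1-\beta$, every vector $p-(1-\lambda)G$ with $p\in\mathcal P$ and $\lambda\in[0,1]$ lies within $\delta^2$ of $K$.

For each $k\in K$ take $x_t^k$ and $u_t^k$ as in (2.7). By (2.2), the vector $E^\nu u_t^k-z-\lambda\varepsilon_\nu$ is a subgradient of $F$ at $x_t^k$. By (2.7) and (3.1),

$$\frac{E^\nu u_t^k-z-\lambda\varepsilon_\nu}{t}=\frac{Eu_t^k-z}{t}+(1-\lambda)G+G^\nu(u_t^k-u)=k+(1-\lambda)G+o_P(1).$$

The remainder does not depend on $\lambda$, and $K$ is finite. For given $p$ and $\lambda$, choose $k\in K$ within $\delta^2$ of $p-(1-\lambda)G$. We conclude that for large $\nu$, with probability at least $1-2\beta$, there exist for all $\lambda$ and $p$ a point $x_p$ and a subgradient $w_p\in\partial F(x_p)$ with

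$$\|w_p/t-p\|\le2\delta^2,\qquad\|x_p-x^\circ\|\le C\delta t,\qquad C:=2\|A\|+1. \tag{3.4}$$

The rest of the argument is deterministic. Apply (2.5) at each $x_p$ and take the maximum over $p$. This gives, for all $x'=(s',y')$,

$$F(x')\ge\text{const}+t\delta\max_i|s'_i|-2t\delta^2\|x'\|+\tfrac\alpha4\|y'\|^2 .$$

If $2\delta\sqrt n<1$, the right side is coercive. Since $X$ is reflexive, $F$ has a minimizer.

Let $x'$ be any minimizer. Put $\Delta=(x'-x^\circ)/t$, $h_p=(x'-x_p)/t$ and $R=\|\Delta\|+C\delta$. Then $\|h_p-\Delta\|\le C\delta$ and $\|h_p\|\le R$. Since $0\in\partial F(x')$, inequalities (2.6) and (3.4) give

$$\alpha\|(h_p)_Y\|^2+\langle p,h_p\rangle\le2\delta^2R.$$

Taking first $p=0$ and then $p=\pm\delta e_i$, we find

$$\|\Delta_Y\|\le C\delta+\delta\sqrt{2R/\alpha},\qquad|\Delta_i|\le C\delta+2\delta R\quad(i=1,\dots,n).$$

Thus $\|\Delta\|\le C'\delta(1+\|\Delta\|)$, where $C'$ depends only on $n$, $\alpha$ and $\|A\|$. For small $\delta$ this implies $\|\Delta\|\le2C'\delta\le\eta$. As $\beta$ was arbitrary, (3.3) follows.

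The only properties of the sample mean that we used are (2.2), (3.1) and (3.2), so the proof applies to $E^\nu_*$. It also applies to $E$ itself, with $G=0$. In that case it shows that every solution of (1.1) lies within $\eta t$ of $x$ for all small $t$, which proves uniqueness. □

We can now prove the main theorem. Its statement repeats the hypotheses on $X$ and $f$.

**Theorem 3.2.** *Let $X=\mathbb R^n\times Y$ be a separable reflexive Banach space whose dual has type 2. Let $f$ be a random l.sc. convex function satisfying the integrability condition (2.1) and the condition (2.4) of strong convexity in $y$. Then there is a negligible set $N\subset X^*$ with the following property.*

*Suppose that $z\notin N$ has a multiplier $u$. Then (1.1) has a unique solution $x$, and (1.2) has solutions with probability tending to one. Let $G$ be the centered Gaussian vector with the covariance of $u$. There is a bounded linear operator $A:X^*\to X$ such that:*

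*(a) Any measurable choice $x^\nu$ of solutions of (1.2) satisfies (1.3), and $\sqrt\nu\,(x^\nu-x)$ converges in distribution to $-AG$ in the norm topology of $X$.*

*(b) The optimal value $\vartheta^\nu$ of (1.2) satisfies*

$$\vartheta^\nu=E^\nu f(x)-\langle z,x\rangle-\frac1{2\nu}\langle G^\nu u,AG^\nu u\rangle+o_P(1/\nu).$$

*(c) If $x^\nu_*$ is a measurable choice of solutions of the bootstrap problem, then the conditional law of $\sqrt\nu\,(x^\nu_*-x^\nu)$ given the sample converges weakly, in probability, to the law of $-AG$.*

*Under (2.3), a multiplier exists whenever (1.1) has a solution. If also $n=0$, this is the case for every $z$.*

**Proof.** Take $N$ from Proposition 2.5, so that $u$ is regular. Existence, uniqueness and (a) follow from Lemma 3.1 with $\lambda=0$ and the central limit theorem for $u$.

For (b), work on the event of Lemma 3.1. Let $\varphi(\lambda)$ be the minimum value of $F$, attained at $x_\lambda$. The function $\varphi$ is concave on $[0,1]$, with bounded supergradients $-\langle\varepsilon_\nu,x_\lambda\rangle$. By (2.2), $\varphi(1)=E^\nu f(x)-\langle z+\varepsilon_\nu,x\rangle$. Therefore

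$$\vartheta^\nu=\varphi(0)=E^\nu f(x)-\langle z,x\rangle+\int_0^1\langle\varepsilon_\nu,x_\lambda-x\rangle\,d\lambda .$$

Now insert (3.3) and use $\|\varepsilon_\nu\|=O_P(\nu^{-1/2})$.

For (c), subtract the two versions of (3.3):

$$\sqrt\nu\,(x^\nu_*-x^\nu)=-A\sqrt\nu\,(E^\nu_*u-E^\nu u)+o_P(1).$$

By Markov's inequality, the remainder is also small conditionally on the sample, in probability. By the theorem of Giné and Zinn [23], the bootstrapped mean of a random vector satisfying the central limit theorem has the same Gaussian limit, conditionally and in probability. This proves (c).

The last assertions follow from Proposition 2.2 and, for $n=0$, the strong convexity of $Ef$. □

**Remark 3.3.** In infinite dimensions, strong convexity of $Ef$ cannot replace (2.4). Following [15], let $X=\ell^2$. Put $f(x,\xi)=\sum_j\xi^jx_j^2$ on the unit ball and $+\infty$ outside, where the $\xi^j$ are independent fair $0$–$1$ variables. Then (2.3) holds, and $Ef=\frac12\|x\|^2$ on the ball.

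Suppose that $\|z\|<1$ and that $z$ has infinitely many nonzero coordinates. The solution of (1.1) is $z$. Almost surely there is a $j$ with $z_j\neq0$ and $\xi_1^j=\dots=\xi_\nu^j=0$. Hence every solution of (1.2) has norm one.

In finite dimensions, under (2.3), a positive definite quadratic expansion of $Ef$ at the solution implies asymptotic normality [4], [5]. The next example shows that this theorem is false in Hilbert space, even for strongly convex integrands. The continuity of multipliers in (2.7) is therefore a substantive requirement.

**Example 3.4.** *There is an integrand on a Hilbert space that satisfies (2.3), is strongly convex in all variables, and has the following properties for $z=0$. The solution is $x=0$. Each $f(\cdot,\xi)$ is Gâteaux differentiable there. The function $Ef$ equals a positive definite quadratic form up to $o(\|x\|^2)$. Yet the first coordinate of $\sqrt\nu\,x^\nu$ is not asymptotically normal.*

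**Proof.** Let $X=\mathbb R\times\ell^2$, and divide the coordinates of $\ell^2$ into blocks of sizes $9^{3k}$, $k\ge1$. Let $\xi=(\zeta,a_1,a_2,\dots)$ have independent entries, where $\zeta$ is standard normal and $a_k$ is uniform on the signed coordinate vectors of block $k$. Put

$$\chi(\tau)=\max\{0,1-|\tau-2|\},\qquad b(\sigma,\xi)=\sum_k\chi(3^k\sigma)\,a_k\quad(\sigma\in\mathbb R).$$

At most one term of the sum is nonzero, so $\|b\|\le1$. Define

$$f(x,\xi)=\tfrac12\|x\|^2+\zeta s+\sup_\sigma\big\{\sigma s-\tfrac12\sigma^2+\langle b(\sigma,\xi),y\rangle\big\}.$$

The supremum equals $\frac12s^2+d(x,\xi)$, where

$$d(x,\xi)=\sup_\sigma\big\{\langle b(\sigma,\xi),y\rangle-\tfrac12(\sigma-s)^2\big\}.$$

It may be restricted to $|\sigma-s|\le2\|y\|^{1/2}$, and this gives (2.3).

Suppose that $|s|+2\|y\|^{1/2}\le3^{-m}$. Then only blocks $k>m$ occur in the restricted supremum. Hence $|d|\le\sup_{k>m}|\langle a_k,y\rangle|$, which shows that $d(\cdot,\xi)$ has Gâteaux derivative zero at the origin. On the same range, $\sigma\mapsto\langle b(\sigma,\xi),y\rangle$ has Lipschitz constant at most $\ell=\sup_{k>m}3^k|\langle a_k,y\rangle|$. Thus

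$$0\le d(x,\xi)-\langle b(s,\xi),y\rangle\le\ell^2/2.$$

Now $Eb(s,\cdot)=0$, and $E\ell^2\le\sum_{k>m}9^kE\langle a_k,y\rangle^2\le9^{-2m}\|y\|^2$. Therefore

$$Ef(x)=s^2+\tfrac12\|y\|^2+o(\|x\|^2).$$

Take $\nu=9^k$ and put $\rho=-\sqrt\nu\,E^\nu\zeta$. This variable is standard normal and independent of the sampled vectors $a_j$. With those vectors fixed, the first coordinate $s^\nu$ of the solution is nondecreasing in $\rho$, by monotonicity of the subdifferential. If $\rho<0$, the point $(\rho/(2\sqrt\nu),0)$ satisfies the optimality condition. Hence

$$\Pr\{\sqrt\nu\,s^\nu\le c\}=\Pr\{\rho\le2c\}\quad\text{for all }c<0,$$

and the only possible normal limit is $N(0,\frac14)$.

With probability at least $1-1/\nu$, the vectors $a_k(\xi_1),\dots,a_k(\xi_\nu)$ are orthogonal. On that event, suppose that $\rho=2+3\beta$ with $0\le\beta\le\frac14$. We claim that the solution is

$$s^\nu=\frac{1+2\beta}{\sqrt\nu},\qquad y^\nu=-\frac\beta\nu\sum_ia_k(\xi_i).$$

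At this point, for each $\xi_i$, the supremum is attained where $\tau=\sqrt\nu\,\sigma$ minimizes $\frac12(\tau-1-2\beta)^2+\beta\chi(\tau)$. On $\tau\le2$ the minimum is $\frac32\beta^2\le\frac3{32}$, attained at $\tau=1+\beta$. On $\tau\ge2$ the function is at least $\frac18$. So

$$x^\nu+\Big(\zeta_i+\frac{1+\beta}{\sqrt\nu},\ \beta a_k(\xi_i)\Big)\in\partial f(x^\nu,\xi_i).$$

These subgradients sum to zero, which proves the claim.

Taking $\beta=\frac16$, we find that $\Pr\{\sqrt\nu\,s^\nu\le\frac43\}$ tends to $\Pr\{\rho\le\frac52\}$ along $\nu=9^k$. The law $N(0,\frac14)$ would give $\Pr\{\rho\le\frac83\}$. □

In statistical problems the linear term is usually fixed, and it is the distribution that varies. Let $\Theta$ be a separable Banach space of bounded measurable functions on $\Xi$, whose norm dominates the supremum norm and which is dense in $L^2(P)$. An example is $C(\Xi)$ for a Borel measure on a compact metric space. Let $P_\theta$ be the probability measure proportional to $e^\theta P$, with mean $E_\theta$.

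**Theorem 3.5.** *Assume (2.3), and (2.4) with $n=0$. Fix any $z$. For all $\theta$ outside a Gauss null subset of $\Theta$, conclusions (a)–(c) of Theorem 3.2 hold with $P_\theta$ in place of $P$. Here $A$ is defined on a closed subspace that contains $u-z$ almost surely. Moreover, the solution $x_\theta$ has the Gâteaux derivative*

$$Dx_\theta\,\kappa=E_\theta[\kappa\psi],\qquad\psi=-A(u-z). \tag{3.5}$$

**Proof.** Absorb $z$ into $r$, so that $z=0$. The measures $P_\theta$ define equivalent norms on $\mathcal L^2$. Let $M(\theta)$ be the set of multipliers at $x_\theta$ under $P_\theta$. By Proposition 2.2 it contains an element $v-E_\theta v$. By (2.6), for $\theta,\theta'$ in a bounded set,

$$\alpha\|x_{\theta'}-x_\theta\|\le\|E_{\theta'}v-E_\theta v\|\le\text{const}\cdot(1+2\|x_\theta\|)\,\|\theta'-\theta\|.$$

Taking $\theta=0$ shows that the solution is bounded on bounded sets. The same inequality then shows that it is locally Lipschitz.

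Fix $\theta$ at which the solution has a Gâteaux derivative $D$ and the conclusion of Lemma 2.3 holds for $M$. Let $u\in M(\theta)$. For $\kappa\in\Theta$, take $\theta_t$ and $u_t$ from that lemma. Since $E_\theta[e^{\theta_t-\theta}u_t]=0$, we have

$$E_\theta u_t=tk+o(t)\quad\text{with }k=-E_\theta[\kappa u],\qquad x_{\theta_t}=x_\theta+tD\kappa+o(t).$$

Under $P_\theta$, the function $u_t$ is a multiplier for $E_\theta u_t$ at $x_{\theta_t}$. So (2.6) gives $\alpha\|D\kappa\|\le\|k\|$. Thus $Ak:=D\kappa$ is a well defined bounded linear operator on the subspace $V$ of all such $k$, and it extends to $\overline V$.

If $h\in X$ annihilates $V$, then $E_\theta[\kappa\langle u,h\rangle]=0$ for all $\kappa\in\Theta$. By density, $\langle u,h\rangle=0$ almost surely. Since $X$ is separable and reflexive, $u\in\overline V$ almost surely. Hence $u$ is regular, and the proof of Theorem 3.2 applies. Formula (3.5) restates the definition of $A$. □

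By (3.5), the influence function of $x^\nu$ is the gradient of the quantity being estimated, in a model whose scores are dense among the centered functions in $L^2(P_\theta)$. So $x^\nu$ is also asymptotically efficient at these distributions; see [24; Ch. 25].

## 4. Limit Theorems for Optimal Values and Epigraphs

In this section $f$ need not satisfy (2.4). The first result extends Shapiro's limit theorem for optimal values [12], in the convex case, from compact subsets of $\mathbb R^n$ to bounded subsets of $X$. It has no exceptional set and allows multiple solutions.

**Theorem 4.1.** *Suppose that $f(\cdot,\xi)=+\infty$ outside a fixed bounded set, that $u$ is a multiplier for $z$ at $x$, and that $f(x,\cdot)$ is square integrable. Let $\vartheta$ and $S$ be the optimal value and the solution set of (1.1). Then, in distribution,*

$$\sqrt\nu\,(\vartheta^\nu-\vartheta)\to G_0+\min_{x'\in S}\langle G,x'-x\rangle,$$

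*where $(G_0,G)$ is centered Gaussian with the covariance of $(f(x,\cdot),u)$.*

**Proof.** Put $D(x',\xi)=f(x',\xi)-f(x,\xi)-\langle u(\xi),x'-x\rangle\ge0$. Then $S=\{x'\mid ED(x')=0\}$, and

$$\sqrt\nu\,(\vartheta^\nu-\vartheta)=G^\nu f(x,\cdot)+m_\nu(G^\nu u),\qquad m_\nu(k):=\min_{x'}\{\langle k,x'-x\rangle+\sqrt\nu\,E^\nu D(x')\}.$$

Let $m(k)=\min_{x'\in S}\langle k,x'-x\rangle$. The functions $m_\nu$ and $m$ have a common Lipschitz constant. By (3.2), it suffices to show that $m_\nu(k)\to m(k)$ almost surely for each fixed $k$.

At a point attaining $m(k)$, the function $D$ vanishes almost surely. Hence $m_\nu(k)\le m(k)$. If $x'_\nu$ attains $m_\nu(k)$, it follows that $E^\nu D(x'_\nu)\to0$. We must show that every weak subsequential limit $x''$ of $\{x'_\nu\}$ lies in $S$. This is the lower half of epi-consistency, which we verify directly.

Let $D_1(x',\xi)=\inf_h\{D(h,\xi)+\|x'-h\|\}$. This function is convex and 1-Lipschitz in $x'$, vanishes at $x$, and satisfies $0\le D_1\le D$. Choose a dense sequence $\{h_j\}$ in $X$ and measurable selections $v_j$ of $\partial D_1(h_j,\cdot)$. Then

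$$E^\nu D(x'_\nu)\ge E^\nu D_1(h_j)+\langle E^\nu v_j,x'_\nu-h_j\rangle .$$

Almost surely the strong law holds for all the functions $D_1(h_j,\cdot)$ and $v_j$. In the limit we obtain $0\ge ED_1(x'')-2\|x''-h_j\|$ for every $j$. Thus $D_1(x'',\cdot)=0$ almost surely. Lower semicontinuity gives $D(x'',\cdot)=0$ almost surely, so $x''\in S$. □

We next give the central limit theorem that accompanies the law of large numbers of [1]. Let $X$ be a Hilbert space, identified with its dual, and let $\gamma$ be any nondegenerate Gaussian measure on $X$. For a proper l.sc. convex function $F$, let $J_F=(I+\partial F)^{-1}$ be its proximal map, and put

$$\Lambda(F)=\Big(\min\big(F+\tfrac12\|\cdot\|^2\big),\ J_F\Big)\in\mathcal H:=\mathbb R\times L^2(\gamma;X).$$

A sequence of such functions Mosco-epi-converges to $F$ if and only if the first components converge and the proximal maps converge pointwise [25; 3.26, 3.60, 3.66]. Proximal maps are nonexpansive, and $\gamma$ has full support and a finite second moment. So for these maps pointwise convergence is equivalent to convergence in $L^2(\gamma;X)$. Consequently $\|\Lambda(F)-\Lambda(F')\|_{\mathcal H}$ is a metric for Mosco-epi-convergence.

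**Theorem 4.2.** *Let $X$ be a Hilbert space. Assume (2.3), with $g(0,\cdot)$ square integrable. Then $\sqrt\nu\,\big(\Lambda(E^\nu f)-\Lambda(Ef)\big)$ converges in distribution in $\mathcal H$ to a centered Gaussian vector.*

**Proof.** The integrand $\tilde f=f+\frac12\|\cdot\|^2$ satisfies (2.3), and (2.4) with $n=0$ and $\alpha=1$. Its solution maps are $J=J_{Ef}$ and $J^\nu=J_{E^\nu f}$. Let $M(z)$ be its set of multipliers for $z$. By Proposition 2.2, $M(z)$ has an element of norm at most $\text{const}\cdot(1+\|z\|)$.

We need a measurable choice. By Fenchel's inequality, $u\in M(z)$ if and only if $Eu=z$ and $E\tilde f^*(u)\le(E\tilde f)^*(z)$. The left side of this inequality is convex and l.sc. in $u\in\mathcal L^2$, and the right side is continuous in $z$. By weak compactness, the set of $z$ for which $M(z)$ meets a given closed ball is closed. Hence $M$ is a measurable closed-valued multifunction. It therefore has a measurable selection $u_z$ with $\|u_z\|_2\le\text{const}\cdot(1+\|z\|)$, which we take jointly measurable in $(z,\xi)$.

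For $\gamma$-almost every $z$, Theorem 3.2 gives

$$R_\nu(z):=\sqrt\nu\,(J^\nu(z)-J(z))+DJ(z)\,G^\nu u_z\to0\quad\text{in probability.}$$

By (2.2), $J(z)=J^\nu(E^\nu u_z)$. Both maps are nonexpansive, so $\|R_\nu(z)\|\le2\|G^\nu u_z\|$.

The variables $\|G^\nu u_z\|^2$ converge in distribution. They all have mean $\|u_z-z\|_2^2$, and so does their limit. They are therefore uniformly integrable, and $\mathbb E\|R_\nu(z)\|^2\to0$. By dominated convergence,

$$\mathbb E\int\|R_\nu(z)\|^2\,\gamma(dz)\to0.$$

For the first component of $\Lambda$, let $x_0=J(0)$ and $u_0\in M(0)$. By (2.2) and (2.5),

$$0\le E^\nu\tilde f(x_0)-\min E^\nu\tilde f\le\tfrac12\|E^\nu u_0\|^2=O_P(1/\nu).$$

Thus $\sqrt\nu\,(\Lambda(E^\nu f)-\Lambda(Ef))=G^\nu\Psi+o_P(1)$ in $\mathcal H$, where

$$\Psi(\xi)=\big(f(x_0,\xi),\ z\mapsto-DJ(z)u_z(\xi)\big).$$

This is a square integrable random element of a separable Hilbert space, so the central limit theorem applies. □

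Passing to support functions gives a central limit theorem for Minkowski averages. The classical theorem of this kind in Banach spaces [26] uses the stronger Hausdorff metric and concerns compact sets. The sets below may be noncompact and unbounded.

**Corollary 4.3.** *Let $K(\xi)$ be a nonempty random closed convex subset of a separable Hilbert space $X$, with $E\sup_{v\in K}\|v\|^2<\infty$. Let $C$ be a fixed nonempty closed convex set. Denote by $\pi^\nu$ and $\pi$ the metric projections onto the closures of $\frac1\nu\sum_i(K(\xi_i)+C)$ and of $EK+C$, where $EK$ is the set of means of selections of $K$. Then $\sqrt\nu\,(\pi^\nu-\pi)$ converges in distribution in $L^2(\gamma;X)$ to a centered Gaussian vector.*

**Proof.** Apply Theorem 4.2 with $g(\cdot,\xi)$ and $r$ the support functions of $K(\xi)$ and $C$. By Moreau's decomposition, $\pi^\nu=I-J^\nu$ and $\pi=I-J$. □

## 5. Application to Stochastic Recourse Problems

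Let $X=\mathbb R^n\times Y$, with $Y$ a separable Hilbert space. Let $K_1\subset X$ be nonempty, closed and convex, and let $\alpha>0$. Consider the two-stage problem

$$\text{minimize }\ \langle c,x\rangle+\tfrac\alpha2\|y\|^2+\int Q(x,\xi)\,P(d\xi)\ \text{ over }x=(s,y)\in K_1, \tag{5.1}$$

$$Q(x,\xi)=\inf\{q'\eta\mid W\eta=Tx-h,\ \eta\in\mathbb R^m,\ \eta\ge0\}. \tag{5.2}$$

Here $\xi=(q,T,h)$, and the rows $T_j$ of $T$ belong to $X^*$. When $Y=\{0\}$ and $K_1$ is polyhedral, the quadratic term disappears and we recover the stochastic linear programs of [1; Section 4].

As in that paper, we assume *fixed, relatively complete recourse*: the matrix $W$ is not random, and for each $x\in K_1$ problem (5.2) is almost surely feasible. We also assume that its dual is almost surely feasible, so that $Q>-\infty$. The weak covariance condition of [1] is strengthened in one respect:

$$\text{for all }i,j,\quad q_ih_j\text{ is integrable and }q_i\|T_j\|\text{ is square integrable.} \tag{5.3}$$

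**Theorem 5.1.** *Suppose that (5.1) has fixed, relatively complete recourse, that the dual of (5.2) is almost surely feasible, and that (5.3) holds. Then, for almost every $c$ for which (5.1) has a solution, that solution is unique and conclusions (a)–(c) of Theorem 3.2 hold. In particular, the sample solutions are asymptotically normal, possibly with degenerate covariance, and the bootstrap is consistent.*

**Proof.** For each $\xi$, the set of $x$ for which (5.2) is feasible is closed. Almost surely it contains a fixed countable dense subset of $K_1$, and hence all of $K_1$. On $K_1$ we may therefore delete redundant equations and assume that $W$ has full row rank.

The dual feasible set $\{\pi\mid W'\pi\le q\}$ then has vertices. Each has the form $\pi_B=(B')^{-1}q_B$ for one of the finitely many bases $B$ of $W$. Put

$$g(x,\xi)=\max\{\pi_B'(Tx-h)\mid W'\pi_B\le q\}.$$

This function is finite, measurable in $\xi$ and convex in $x$. By linear programming duality it agrees with $Q$ on $K_1$, almost surely. Its Lipschitz constant is at most a fixed multiple of $\sum_{i,j}|q_i|\,\|T_j\|$, and $|g(0,\xi)|$ is at most a fixed multiple of $\sum_{i,j}|q_ih_j|$.

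Let $r(x)=\frac\alpha2\|y\|^2$ on $K_1$ and $+\infty$ elsewhere. By (5.3), the integrand $f=g+r$ satisfies (2.3), and it satisfies (2.4) with modulus $\min\{\alpha,1\}$. Apply Theorem 3.2 with $z=-c$. □

The distribution of $\xi$ may be discrete, singular or mixed. Neither the primal nor the dual solution of the second stage needs to be unique.
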